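# Sharper Approximation Ratios for the Weighted Independent Set Problem in Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kako, Ono, Hirata and Halldórsson approximated the weighted independent set problem within $O(d\log\log d/\log d)$, where $d$ is the weighted average degree $\overline d_w$ or the weighted inductiveness $\delta_w$. We give a randomized algorithm with ratio $O(\delta_w\log\log\delta_w/\log^2\delta_w)$. It runs in polynomial time when $\overline d_w$ is bounded, and in particular when $\delta_w$ and the ratio between weights are bounded. Under the Unique Games Conjecture, we prove a matching hardness bound for these graphs, including the factor $\log\log\delta_w$. For unrestricted graphs and weights, we obtain ratio $O(d/\log d)$ for both parameters in randomized polynomial time. Under the same conjecture, this is tight for $\delta_w$ up to a factor $2^{O(\log^*\delta_w)}$.

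## 1 Introduction

The weighted independent set problem asks for a heaviest set of pairwise non-adjacent vertices in a vertex-weighted graph. For unweighted graphs of maximum degree $\Delta$, semi-definite programming (SDP) gives ratio $O(\Delta\log\log\Delta/\log\Delta)$ [7, 8]. Bansal [2] reached $O(\Delta/\log\Delta)$ with an SDP hierarchy. Bansal, Gupta and Guruganesh [3] reached $O(\Delta(\log\log\Delta)^2/\log^2\Delta)$ in time $2^{O(\Delta)}n^{O(1)}$. (They also suggest passing to average degree by deleting vertices of high degree, but that step can delete the optimum.) Under the Unique Games Conjecture (UGC), Austrin, Khot and Safra [1] proved hardness $\Omega(\Delta/\log^2\Delta)$. For weighted graphs, Halldórsson [7] obtained ratio $O(\delta\log\log\delta/\log\delta)$, where $\delta$ is the inductiveness, or degeneracy. Kako, Ono, Hirata and Halldórsson [9] introduced $\overline d_w$ and $\delta_w$ and proved the same bound with either in place of $\delta$.

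We improve both bounds of [9] and show that the answer for inductiveness depends on the range of the weights. Let $d$ be either $\delta_w$ or $\delta$. Our algorithms are randomized, and our hardness bounds assume UGC and a large fixed $d$.

| Instances | Polynomial-time ratio | Hardness |
|---|---|---|
| $d$ and the weight ratio bounded | $O(d\log\log d/\log^2 d)$ | $\Omega(d\log\log d/\log^2 d)$ |
| unrestricted | $(2+o(1))\,d/\ln d$ | $d/(2^{O(\log^* d)}\log d)$ |

In the first row, the hidden constants are absolute, and the hardness holds once the allowed weight ratio exceeds a constant depending on $d$. That row is our main result. Most of the work goes into its hardness bound, which is larger than that of [1] by a factor $\log\log d$.

Section 2 defines a parameter $\kappa\le\min(\overline d_w,2\delta_w,2\delta)$, and Section 3 analyzes two greedy procedures. Section 4 combines them with SDP. This gives ratio $(1+o(1))\kappa/\ln\kappa$ in polynomial time. With an extra factor $2^{O(\overline d_w\log^2\kappa)}$ in the running time, it gives the ratio in the first row and also $O(\kappa\sqrt{\log\log\kappa}/\log^{3/2}\kappa)$. Section 5 proves the hardness bounds, including one that matches this last ratio.

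## 2 Preliminaries

### 2.1 Definitions

Let $G=(V,E)$ have $n$ vertices with positive rational weights $w_v$. We write $N(v)$ for the neighborhood of $v$, $w(S)$ for the weight of a set $S$, $W=w(V)$, and $\alpha_w$ for the optimum. The *spread* is $\Lambda=\max_v w_v/\min_v w_v$. The weighted average degree is $\overline d_w=\sum_v w_v|N(v)|/W$.

The inductiveness $\delta$ is the least number such that, in some vertex ordering, every vertex has at most $\delta$ later neighbors. The weighted inductiveness $\delta_w$ is the least number such that, in some ordering, the later neighbors of every $v$ weigh at most $\delta_ww_v$ in total. Both are computable in polynomial time (see [9, Section 2.2]). Put $\delta_*=\min(\delta,\delta_w)$.

We charge each edge the weight of its lighter end:
$$M(S)=\sum_{uv\in E,\ u,v\in S}\min(w_u,w_v),\qquad \kappa=\frac{2M(V)}{W}.$$

Ratios of randomized algorithms refer to the expected weight of the output. As usual, we ignore the arbitrarily small numerical error in solving an SDP.

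### 2.2 Relationship between the parameters

**Proposition 1.** *Every $S\subseteq V$ satisfies $M(S)\le\delta_*w(S)$. Moreover, $\kappa\le2\delta_*$ and $\kappa\le\overline d_w\le\Lambda\kappa$.*

*Proof.* Bound each minimum by the weight of the earlier end in the ordering for $\delta$, or of the later end in the ordering for $\delta_w$. This gives the first two claims. The last follows from $\overline d_wW=\sum_{uv\in E}(w_u+w_v)$. □

## 3 Greedy algorithms

### 3.1 Previous results

The greedy algorithm of [9] finds weight at least $W/(\min(\overline d_w,\delta_w)+1)$. More is possible when neighborhoods have small chromatic number, by a method of Johansson presented in [3]. Building on a sequential process of Martinsson [12], Dhawan [6] proved that $\delta$-inductive graphs with $r$-colorable neighborhoods have fractional chromatic number $O(\delta\log(2r)/\log\delta)$. Our second procedure uses Dhawan's update rule. We analyze it in terms of $M$, so that it can be applied to random subgraphs.

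### 3.2 Algorithms

Both procedures scan a set $S\subseteq V$ in order of non-increasing weight.

Procedure $\mathsf{FF}$ gives each vertex the first color not used by an earlier neighbor. It returns the heaviest color class.

Procedure $\mathsf{RG}$ has a parameter $0<p<1/2$. For each $v$, it needs a random independent set $J_v\subseteq N(v)$ that contains each $u\in N(v)\cap S$ with a known probability $x_u\ge\xi>0$. Initially $p_v=p$ for all $v\in S$. A vertex that has $p_v>1/2$ at its turn is skipped. Otherwise, exactly one of the following happens.

- With probability $p_v$, select $v$ and set $p_u=0$ for its later neighbors $u$.
- With probability $p_v$, sample $J_v$ and multiply $p_u$ by $(2/x_u)\mathbf 1[u\in J_v]$ for its later neighbors $u$.
- With probability $1-2p_v$, do nothing.

The selected vertices form an independent set $I$.

### 3.3 Lower bounds

**Proposition 2.** *$\mathsf{FF}$ finds weight at least $w(S)^2/(2M(S)+w(S))$. For $S=V$ this is $W/(\kappa+1)$.*

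*Proof.* Let the color classes be $S_0,S_1,\dots$, and let $a$ be their largest weight. A vertex of $S_i$ has at least $i$ earlier neighbors, so $\sum_i i\,w(S_i)\le M(S)$. Spread mass $w(S_i)$ uniformly over $[i,i+1]$. The resulting density is at most $a$, so its first moment is at least $w(S)^2/(2a)$. That moment is at most $M(S)+w(S)/2$. □

**Proposition 3.** *$\mathsf{RG}$ satisfies*
$$\mathbb E\,w(I)\ge p\,w(S)-\frac{2\ln(2/\xi)}{\ln(1/(2p))}\,p^2M(S).$$

*Proof.* Put $\theta=2\ln(2/\xi)$. Summing over the unprocessed vertices and the edges between them, define
$$\Phi=\sum_u w_up_u\ln\frac1{2p_u}-\theta\sum_{uu'\in E}\min(w_u,w_{u'})\,p_up_{u'}.$$
Skipping a vertex does not decrease $\Phi$. Suppose that $v$ is not skipped, and let $\chi_u$ be the multiplier applied to a later neighbor $u$. Then
$$\mathbb E\chi_u=1,\qquad \mathbb E[\chi_u\ln\chi_u]=2p_v\ln(2/x_u)\le\theta p_v.$$
Thus the term of $u$ loses at most $\theta w_up_up_v$ in expectation, and the removal of the edge $vu$ repays this loss.

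Adjacent later neighbors $u,u'$ never both lie in $J_v$, so $\mathbb E[\chi_u\chi_{u'}]=1-2p_v\le1$. Hence no remaining edge product increases in expectation.

Finally, $p_v$ is either zero or at least $p$. Removing the term of $v$ therefore costs at most $w_vp_v\ln(1/(2p))$, while $w(I)$ gains $w_vp_v$ in expectation. So $\Phi+w(I)\ln(1/(2p))$ is a submartingale. At the end $\Phi=0$, which gives the claim. □

## 4 Semi-definite programming

### 4.1 Previous results and relaxations

The weighted $\vartheta$-relaxation maximizes $\sum_v w_vx_v$ over vectors $z_0$ and $z_v$ $(v\in V)$ such that
$$|z_0|=1,\qquad z_v\cdot z_0=|z_v|^2=x_v,\qquad z_u\cdot z_v=0\quad(uv\in E).$$
Following [3], the *extended relaxation* also requires, for each $v$, a distribution on the independent subsets of $N(v)$ with marginals $x_u$. Its size is $2^{O(\Delta)}n^{O(1)}$.

For an optimal solution of either relaxation, let $V_\xi=\{v:x_v\ge\xi\}$. Then
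$$\alpha_w\le\sum_v w_vx_v=\int_0^1w(V_\xi)\,d\xi. \tag{1}$$

We round as Karger, Motwani and Sudan do [10]. For $0<x_v<1$, define the unit vector $e_v=(z_v-x_vz_0)/\sqrt{x_v(1-x_v)}$. If $x_v=1$, let $e_v$ be any unit vector; all neighbors of such a vertex have $x_u=0$. For $\xi>0$, $t\ge0$ and a standard Gaussian vector $g$, put
$$S_\xi=\{v\in V_\xi:g\cdot e_v\ge t\}.$$
Let $q=q(t)$ be the probability that a standard normal variable is at least $t$.

**Proposition 4.** *We have $\mathbb E\,w(S_\xi)=q\,w(V_\xi)$ and $\mathbb E\,M(S_\xi)\le q^2e^{-\xi t^2}M(V_\xi)$.*

*Proof.* The first claim is immediate. For an edge $uv$ in $V_\xi$, we have $e_u\cdot e_v=-\rho$, where
$$\rho=\sqrt{\frac{x_ux_v}{(1-x_u)(1-x_v)}}\ge\xi.$$
If $\rho=1$, the edge survives with probability zero. Otherwise write $g\cdot e_v=-\rho\,g\cdot e_u+\sqrt{1-\rho^2}\,Z$, where $Z$ is standard normal and independent of $g\cdot e_u$. The edge survives only if $g\cdot e_u\ge t$ and $Z\ge t'=t\sqrt{(1+\rho)/(1-\rho)}$.

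The function $e^{t^2/2}q(t)=(2\pi)^{-1/2}\int_0^\infty e^{-ts-s^2/2}ds$ is decreasing. Hence $q(t')\le q\,e^{-(t'^2-t^2)/2}\le q\,e^{-\xi t^2}$. □

### 4.2 Algorithms

By Proposition 2, we may assume that $\kappa$ exceeds a large absolute constant. Both algorithms first run $\mathsf{FF}$ on $V$ and finally return the best set found. They let $\xi$ range over the positive values $x_v$.

Algorithm $\mathsf{SF}$ solves the $\vartheta$-relaxation, chooses $t$ with $q=\ln^2\kappa/\kappa$, and runs $\mathsf{FF}$ on each $S_\xi$.

Algorithm $\mathsf{SR}$ deletes the vertices of degree above $\overline d_w\ln^2\kappa$ and solves the extended relaxation on the rest. It then makes two passes, one with $D=\delta_*$ and one with $D=\kappa$. In each pass it sets
$$t^2=\tfrac14\ln D,\qquad \psi(\xi)=\frac{10\,D^{-\xi/4}\ln(2/\xi)}{\ln D},$$
and runs $\mathsf{RG}$ on each $S_\xi$ with $p=s/q$. Here $s=1/(2D\psi(\xi))$ in the first pass and $s=1/(D\sqrt{\psi(\xi)})$ in the second.

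### 4.3 Approximation ratios

Let $a$ be the expected weight of the output. By Proposition 2, $W\le a(\kappa+1)$. The upper bounds on $w(V_\xi)$ below decrease with $\xi$, so it suffices to prove them for the thresholds that the algorithms try.

**Theorem 1.** *On all weighted graphs, $\mathsf{SF}$ runs in polynomial time and has ratio $(1+o(1))\kappa/\ln\kappa$. In particular, it has ratios $(1+o(1))\overline d_w/\ln\overline d_w$ and $(2+o(1))\delta_*/\ln\delta_*$.*

*Proof.* Propositions 2 and 4 and the Cauchy–Schwarz inequality give
$$a\ge\frac{q^2w(V_\xi)^2}{q^2e^{-\xi t^2}\kappa W+q\,w(V_\xi)}.$$
Therefore $w(V_\xi)\le a(\kappa+1)e^{-\xi t^2/2}+a/q$. By (1), $\alpha_w/a\le2(\kappa+1)/t^2+1/q$. The theorem follows from $t^2=(2+o(1))\ln\kappa$ and Proposition 1. □

**Theorem 2.** *$\mathsf{SR}$ runs in time $2^{O(\overline d_w\log^2\kappa)}$ times a polynomial in the input size. Its ratio is*
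$$O\left(\min\left\{\frac{\delta_*\log\log\delta_*}{\log^2\delta_*},\ \frac{\kappa\sqrt{\log\log\kappa}}{\log^{3/2}\kappa}\right\}\right).$$
*The bound remains valid with $\delta_w$ in place of $\delta_*$ and $\overline d_w$ in place of $\kappa$.*

*Proof.* The running time follows from the degree bound after the deletion. By Markov's inequality, the deleted vertices weigh at most $W/\ln^2\kappa\le a(\kappa+1)/\ln^2\kappa$. This is within both bounds, since $\kappa\le2\delta_*$.

For large $D$, we have $q\ge D^{-1/4}$ and $\psi\ge D^{-1/3}$ on $(0,1]$. Thus $s\le D^{-1/2}$ and $\ln(1/(2p))\ge\frac15\ln D$. Propositions 3 and 4 give
$$a\ge s\,w(V_\xi)-s^2\psi(\xi)M(V_\xi).$$
In the first pass, $M(V_\xi)\le D\,w(V_\xi)$, so $w(V_\xi)\le4aD\psi(\xi)$. In the second pass, $M(V_\xi)\le\kappa W/2\le aD^2$, so $w(V_\xi)\le2aD\sqrt{\psi(\xi)}$. The substitution $z=\xi\ln D$ shows that
$$\int_0^1\psi=O\left(\frac{\ln\ln D}{\ln^2D}\right),\qquad \int_0^1\sqrt\psi=O\left(\frac{\sqrt{\ln\ln D}}{\ln^{3/2}D}\right).$$
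Now apply (1) to the graph left after the deletion. □

**Corollary 1.** *Fix an integer $r\ge1$ and a large $d$. On graphs with $\delta_*\le d$, ratio $O(rd\log\log d/\log^2d)$ is achievable in polynomial time if $\Lambda=O(\log^rn)$. For arbitrary weights, it is achievable in time $2^{O(n^{1/r})}$ times a polynomial.*

*Proof.* Discard the vertices lighter than $\max_vw_v/(2n)$, which loses at most half of the optimum. Split the rest into $r$ classes of spread at most $\min(\Lambda,2n)^{1/r}$. By Proposition 1, each class induces a graph with $\overline d_w\le2d\min(\Lambda,2n)^{1/r}$. Run $\mathsf{SR}$ on each class and keep the best result. □

## 5 Hardness of approximation

### 5.1 Previous results

A *unique game* is a bipartite multigraph with sides $\mathcal U,\mathcal V$ and a permutation $\pi_e$ of $[R]$ on each edge $e=uv$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by a labeling. UGC [11] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof has recently been announced [15]; we keep UGC as an explicit hypothesis.

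We may assume that the game is biregular, with degrees depending only on $\eta$. This is the degree reduction of [13]. Replace a vertex with incident edges $e_1,\dots,e_h$ by $h$ copies. Attach a copy of $e_i$ to the $j$-th vertex copy whenever $ij$ is an edge of a regular bipartite expander of constant degree and normalized second singular value at most $\eta$. The value does not decrease, and by the expander mixing lemma it grows by at most $\eta$. Do this on one side and then on the other, and rescale $\eta$.

We encode labels by biased sets as in [1]. We attach new vertices to earlier layers in the manner of Zykov's construction. Nesting such layers was suggested by a theorem of Bradač, Fox, Steiner, Sudakov and Zhang [5]: there are $K_r$-free $d$-inductive graphs whose fractional chromatic number is within an iterated logarithm of $d$.

### 5.2 Norm inequalities

Let $\mu_x$ be the distribution on subsets of a finite ground set that includes each element independently with probability $x$. For $x\le\gamma$, define $A_{x,\gamma}f(U)=\mathbb Ef(y)$, where $y$ keeps each element of $U$ independently with probability $x/\gamma$. Moments of $f$ are taken under $\mu_x$, and those of $A_{x,\gamma}f$ under $\mu_\gamma$. We write $\|f\|_p=(\mathbb E|f|^p)^{1/p}$ also for $p<1$.

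A positive function is *smooth* if adding or removing one element changes it by a factor of at most 2. It is *$\Gamma$-smooth* if also $\max f\le\Gamma\min f$. The next proposition is a form of hypercontractivity and of its reverse [4] for such functions.

**Proposition 5.** *There is an absolute constant $C_1$ with the following property. If $f$ is smooth and $\alpha=C_1x/\gamma\le1/2$, then*
$$\|A_{x,\gamma}f\|_2\le\|f\|_{1+\alpha},\qquad \|A_{x,\gamma}f\|_{-4}\ge\|f\|_{1-\alpha}.$$
*If $f$ is $\Gamma$-smooth, then also $\|f\|_{1+\alpha}\le\Gamma^\alpha\mathbb Ef$ and $\|f\|_{1-\alpha}\ge\Gamma^{-2\alpha}\mathbb Ef$.*

*Proof.* Write $A=A_{x,\gamma}$. First let the ground set have one element, and normalize $\mathbb Ef=1$. Both $f$ and $Af$ have mean 1 and values in $[1/2,2]$, and
$$\operatorname{Var}Af=\frac{x(1-\gamma)}{\gamma(1-x)}\operatorname{Var}f\le\frac x\gamma\operatorname{Var}f.$$
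Let $Y$ have mean 1 and values in $[1/2,2]$, and let $p\in\{-4\}\cup[1/2,2]$. By Taylor's theorem, $\ln\|Y\|_p$ equals $(p-1)\operatorname{Var}Y$ up to a factor between two positive absolute constants. Both inequalities follow for large $C_1$.

For a larger ground set, we use induction. Write $y=(y',y_0)$ and $U=(U',U_0)$, where $y_0$ and $U_0$ record one element. Restrictions and averages of smooth functions are smooth. The induction hypothesis and Minkowski's inequality thus give, for fixed $U_0$,
$$\|Af(\cdot,U_0)\|_2\le\big\|\mathbb E[f(\cdot,y_0)\mid U_0]\big\|_{1+\alpha}\le\mathbb E\big[\|f(\cdot,y_0)\|_{1+\alpha}\mid U_0\big].$$
Now apply the one-element case to the smooth function $y_0\mapsto\|f(\cdot,y_0)\|_{1+\alpha}$. For the exponents $-4$ and $1-\alpha$, the same argument applies with all inequalities reversed, by the reverse Minkowski inequality.

The last two bounds follow from $f\le\Gamma\,\mathbb Ef$. □

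We also need the reverse inequality for functions that are only comparable to a smooth one.

**Proposition 6.** *There is an absolute constant $C_2$ such that the following holds for all sufficiently small $x$. If $f$ is $\Gamma$-smooth and $x^{1/4}f\le F\le2f$, then*
$$\|A_{x,1/2}F\|_{-4}\ge\tfrac12\Gamma^{-C_2x}\,\mathbb EF.$$

*Proof.* Put $\beta=\sqrt x$ and $Y=A_{x,\beta}F$, so that $A_{x,1/2}F=A_{\beta,1/2}Y$ and $\mathbb EY=\mathbb EF$. Adding an element multiplies $F$ by at most $4x^{-1/4}$. It therefore multiplies $Y$ by a number in $[1-\beta,1+4x^{1/4}]$, so $Y$ is smooth.

Let $\alpha=2C_1\beta$. Hölder's inequality gives $(\mathbb EY)^{1+\alpha}\le\mathbb E[Y^{1-\alpha}]\,(\mathbb EY^2)^\alpha$. With Proposition 5, this yields
$$\|A_{\beta,1/2}Y\|_{-4}\ge\|Y\|_{1-\alpha}\ge\mathbb EF\cdot(\mathbb EF/\|Y\|_2)^{4\alpha}.$$
Proposition 5 also gives $\|Y\|_2\le2\|A_{x,\beta}f\|_2\le2x^{-1/4}\Gamma^{C_1\beta}\mathbb EF$. Take $C_2=8C_1^2$, and note that $(2x^{-1/4})^{4\alpha}\to1$ as $x\to0$. □

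### 5.3 Encoding the game

Fix small rational numbers $x,\epsilon>0$. Choose a uniform edge $e=uv$ of the game and a set $y\sim\mu_x$ on $[R]$. Obtain $z$ from $\pi_e(y)$ by resampling each coordinate from $\mu_x$, independently with probability $\epsilon$. We call $(u,y)$ a *view*, $b=(v,z)$ a *type*, and their joint distribution *standard*.

To define a pair of types $(b,b')$, choose $u$ uniformly and $U\sim\mu_{1/2}$. Draw $y$ from $\mu_{2x}$ on $U$, and $y'$ from $\mu_{2x}$ on $[R]\setminus U$. Then draw $b$ and $b'$ independently, given the views $(u,y)$ and $(u,y')$ respectively. The operator $T\varphi(b)=\mathbb E[\varphi(b')\mid b]$ is self-adjoint.

Suppose that $\sigma$ satisfies a $1-\eta$ fraction of the edges. Call $(v,z)$ *active* if $\sigma(v)\in z$; this has probability $x$. In a standard pair, the events $\sigma(v)\in z$ and $\sigma(u)\in y$ differ with probability at most $\eta+\epsilon$. So for two standard pairs whose views have the same $u$ and disjoint sets,
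$$\Pr(\text{both types are active})\le2(\eta+\epsilon). \tag{2}$$

For a function $\varphi$ from types to $[0,1]$, let $\varphi^u(y)=\mathbb E[\varphi(b)\mid\text{view }(u,y)]$.

**Proposition 7.** *Let $0<\zeta<1$, and let the value of the game be sufficiently small in terms of $x,\epsilon,\zeta$ only. Then for every $\varphi$ there are smooth functions $f_u\ge\varphi^u$, with values in $[\zeta,1]$, such that $\mathbb E_u\mathbb E_y(f_u-\varphi^u)\le2\zeta$.*

*Proof.* Define the smooth function
$$f_u(y)=\max\Big\{\zeta,\ \max_{y'}2^{-|y\triangle y'|}\varphi^u(y')\Big\}.$$
Let $\partial_ig(y)=g(y\cup\{i\})-g(y\setminus\{i\})$, $\partial_S=\prod_{i\in S}\partial_i$, and $r=\lceil\log_2(1/\zeta)\rceil$. Below, $S$ ranges over sets with $1\le|S|\le r$, and $C$ denotes constants depending only on $x,\epsilon,r$. Expanding $\varphi^u(y')$ in differences at $y$ gives
$$f_u\le\zeta+\varphi^u+2^r\max_S|\partial_S\varphi^u|. \tag{3}$$

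Let $\mathcal N$ be the noise operator that keeps each coordinate with probability $\rho=\sqrt{1-\epsilon}$ and otherwise resamples it. With $\varphi_v=\varphi(v,\cdot)$, we have $\varphi^u=\mathcal Ng_u$, where $g_u(y)=\mathbb E_{e=uv}(\mathcal N\varphi_v)(\pi_e(y))$. In the Fourier basis of $\mu_x$,
$$\|\partial_Sg\|_2^2=(x(1-x))^{-|S|}\sum_{S'\supseteq S}\hat g(S')^2,$$
and $\mathcal N$ multiplies $\hat g(S')$ by $\rho^{|S'|}$. Hence $\sum_S\|\partial_Sg\|_2^2\le C$ for $g=g_u$ and for $g=\mathcal N\varphi_v$. Also $\|\partial_Sg_u\|_2^2\le C\tau_u$, where $\tau_u=\max_i\|\partial_ig_u\|_2^2$.

Label each $u$ by a maximizing $i$. Give each $v$ a random label that equals $i$ with probability at least $\|\partial_i\mathcal N\varphi_v\|_2^2/C$. By convexity, the expected fraction of satisfied edges is at least $\mathbb E_u\tau_u/C$. So $\mathbb E_u\tau_u\le C\eta$ if the value is at most $\eta$.

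By hypercontractivity for biased measures [14, Chapter 10], there is a $q\in(2,4]$, depending only on $x$ and $\rho$, such that $\|\mathcal Nh\|_q\le\|h\|_2$ for all $h$. Since $\partial_S\mathcal N=\rho^{|S|}\mathcal N\partial_S$,
$$\mathbb E_u\mathbb E_y\max_S|\partial_S\varphi^u|^q\le\mathbb E_u\sum_S\|\partial_Sg_u\|_2^q\le C\,\mathbb E_u\tau_u^{(q-2)/2}\le C\eta^{(q-2)/2}.$$
For small $\eta$, the last term of (3) thus has mean at most $\zeta$. □

**Proposition 8.** *Let $x\le1/(4C_1)$, $\lambda\ge e$, $P\le1$ and $LP\le\lambda$. Suppose that Proposition 7 applies with $\zeta=\lambda^{-2}$, and that functions $\varphi_1,\dots,\varphi_L$ on types satisfy*
$$0\le\varphi_t\le P\exp\Big(-\sum_{s<t}T\varphi_s\Big).$$
*Let $f_u$ be the functions given by Proposition 7 for $\varphi=\lambda^{-1}\sum_t\varphi_t$. Then, with $C_3=16C_1$,*
$$\mathbb E\varphi\le\big(\mathbb E_u(\mathbb Ef_u)^2\big)^{1/2}\le10\lambda^{C_3x-1}\ln\lambda.$$

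*Proof.* The first inequality follows from $f_u\ge\varphi^u$. Let $Q$ be $\lambda$ times the middle expression, and put $F=\lambda\varphi$, so that $\mathbb EF\le Q$.

Write $z_t=\sum_{s<t}T\varphi_s$. Considering $z_t\le\ln\lambda$ and $z_t>\ln\lambda$ separately gives $\varphi_tz_t\le(\varphi_t+P/\lambda)\ln\lambda$. Hence
$$\langle F,TF\rangle=\sum_t\mathbb E[\varphi_t(2z_t+T\varphi_t)]\le3(Q+1)\ln\lambda.$$

On the other hand, with $A=A_{x,1/2}$,
$$\langle\varphi,T\varphi\rangle=\mathbb E_{u,U}\big[A\varphi^u(U)\,A\varphi^u([R]\setminus U)\big].$$
Replacing $\varphi^u$ by $f_u$ raises this by at most $4\lambda^{-2}$. By Jensen's inequality and Proposition 5,
$$\mathbb E_U\big[Af_u(U)\,Af_u([R]\setminus U)\big]\ge e^{2\mathbb E\ln Af_u}\ge\|Af_u\|_{-4}^2\ge\lambda^{-C_3x}(\mathbb Ef_u)^2.$$
So $\lambda^{-C_3x}Q^2\le3(Q+1)\ln\lambda+4$, which implies $Q\le10\lambda^{C_3x}\ln\lambda$. □

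### 5.4 Bounded weights

For fixed $d$, algorithm $\mathsf{SR}$ runs in polynomial time on the graphs of the next theorem. Both of its ratios are therefore tight on them.

**Theorem 3.** *Assume UGC. There is an absolute constant $c>0$ such that for every sufficiently large $d$ there is a constant $\Lambda_d$ with the following property. On graphs of spread and maximum degree at most $\Lambda_d$, it is NP-hard to approximate $\alpha_w$ within*

*(a) $c\,d\log\log d/\log^2d$, when $\delta\le d$ and $\delta_w\le d$;*

*(b) $c\,d\sqrt{\log\log d}/\log^{3/2}d$, when $\kappa\le d$.*

In the construction, each vertex takes part in about $\ln d/\ln\ln d$ independently chosen copies of a nested structure. A set of density at least $1/d$ can bias most of these choices only by a small power of $\ln d$. Each level of nesting then replaces this factor by its square root.

*Proof.* We first construct graphs with $\delta,\delta_w\le2d$, which suffices for (a).

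**Parameters.** Let $x=1/\lceil\ln d\rceil$ and $\epsilon=d^{-2}$. Let $\eta\le d^{-2}$ be small enough for Proposition 7 with $\zeta=d^{-2}$. For a large absolute constant $C_0$, put $\lambda_j=\exp(C_02^j)$. Let $k$ be the largest integer with $\lambda_k\le(\ln d)^{1/16}$, and set
$$K=\lambda_k^{1/5},\qquad m=\left\lceil\frac{4\ln d}{\ln K}\right\rceil,\qquad p=\frac md,\qquad L_j=\left\lfloor\frac1{2^jp}\right\rfloor\quad(1\le j\le k).$$
Then $2^k\le\ln\ln d$, $\ln K=\Theta(\ln\ln d)$ and $m=\Theta(\ln d/\ln\ln d)$.

**Construction.** A *block* is a sequence $B=(t_1,\dots,t_k)$ with $t_j\in[L_j]$. A *layer* is a pair $(B,t)$ with $t\in[d]$. The layers have equal weights that sum to 1, and we build them in lexicographic order. The vertices of a layer are the possible outcomes of a random experiment, with weights proportional to their probabilities.

Each vertex will have a type and $m$ *slots*. A *marked vertex with prefix* $\mathbf t$ is a vertex drawn by weight from the layers that begin with $\mathbf t$, with one of its slots marked uniformly at random. A slot for block $B$ is sampled as follows.

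1. Choose $u\in\mathcal U$ uniformly. Put $U_0=[R]$ and $c_0=(u)$.
2. For $j=1,\dots,k$, choose a uniform subset $U_j$ of $U_{j-1}$. Then, independently for each $s<t_j$:
   - draw $y'$ from $\mu_{2^jx}$ on $U_{j-1}\setminus U_j$;
   - draw a marked vertex $X_{j,s}$ with prefix $(t_1,\dots,t_{j-1},s)$, conditioned on its marked slot having context $c_{j-1}$ and set $y'$.

   The *context* at level $j$ is $c_j=(c_{j-1},U_j,(X_{j,s})_{s<t_j})$.
3. Draw the *set* $y$ of the slot from $\mu_{2^kx}$ on $U_k$. The slot is $\omega=(c_k,y)$.

The distribution of $c_j$ depends only on $t_1,\dots,t_j$. Given $c_j$, the set $y$ has distribution $\mu_{2^jx}$ on $U_j$. In particular, the conditioning in step 2 is well defined, and $(u,y)$ is a standard view. Given $c_{j-1}$ alone, $y'$ has distribution $\mu_{2^{j-1}x}$ on $U_{j-1}$. Hence $X_{j,s}$ is distributed as an unconditioned marked vertex with its prefix.

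To sample a vertex of layer $(B,t)$, first draw a type $b$. Given $b$, draw the following objects independently.

- Slots $\omega_1,\dots,\omega_m$. For each one, draw a view given $b$, and then a slot for $B$ given that view.
- A vertex $Y_s$ for each $s<t$. Draw $b'$ given $b$ as in the definition of $T$, and then a vertex of layer $(B,s)$ given that its type is $b'$.

Join the new vertex to its *parents*, which are all the $Y_s$ and all the $X_{j,s}$ in its slots.

**Sparsity and size.** Each vertex has at most $d+m\sum_jL_j\le2d$ parents, so $\delta\le2d$.

Consider a vertex $v$ with prefix $(t_1,\dots,t_{j-1},s)$. Fix $t_j>s$ and a slot number. Prefixes of equal length carry equal weight, and $X_{j,s}$ is distributed by weight. So the vertices with prefix $(t_1,\dots,t_j)$ that have $X_{j,s}=v$ in this slot weigh exactly $w_v$ in total. The same argument applies to the $Y_s$. The later neighbors of $v$ therefore weigh at most $2dw_v$, and $\delta_w\le2d$.

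Given the game vertex in its type, the experiment for a vertex has bounded length and depends only on a ball of bounded radius in the game. The degrees of the game and $R$ are constants, so there are only finitely many such balls up to isomorphism. Hence the graph has $O(|\mathcal V|)$ vertices and is computable in polynomial time. The numbers $|\mathcal V|w_v$ lie in a finite set depending only on $d$, so the spread $\Lambda$ is bounded. The maximum degree is at most $2d(1+\Lambda)$.

**Completeness.** Suppose that the value is at least $1-\eta$. Take the vertices that have an active type and no parent of active type. They form an independent set. Inequality (2) applies to each parent position, so this set weighs at least $x-4d(\eta+\epsilon)\ge x/2$.

**Soundness.** Suppose that the value is at most $\eta$, and let $I$ be an independent set. We show that $w(I)=O(p)$. In Steps 1–3, we fix a block $B$ and let $v$ be a marked vertex with prefix $B$.

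*Step 1: a smooth upper bound.* Let $\varphi_t(b)$ be the probability that $v\in I$, given layer $(B,t)$ and type $b$. Given $b$, the $Y_s$ are independent, so $\varphi_t\le\prod_{s<t}(1-T\varphi_s)$. Apply Proposition 8 with $P=1$ and $L=\lambda=d$, noting that $\varphi(b)=\Pr(v\in I\mid b)$. We obtain $d^2$-smooth functions $f_{B,u}\ge\varphi^u$ with
$$\mathbb E_u(\mathbb Ef_{B,u})^2=O\big((\ln d/d)^2\big)=O(p^2\ln^2K). \tag{4}$$

*Step 2: discarding heavy slots.* Call the $i$-th slot of $v$ *heavy* if $\Pr(v\in I\mid b,\omega_i)>K\varphi(b)$. Given $b$, these $m$ events are independent, and each has probability at most $1/K$ by Markov's inequality. So the probability that at least half of the slots are heavy is at most $2^mK^{-m/2}\le K^{-m/4}\le1/d$. Define
$$h_B(\omega)=\Pr(v\in I\text{ and the marked slot is not heavy}\mid\text{the marked slot is }\omega).$$
Given the marked slot, the distribution of the type depends only on the view. Therefore
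$$h_B(c_k,y)\le Kf_{B,u}(y),\qquad \Pr(v\in I)\le2\,\mathbb Eh_B+1/d. \tag{5}$$

*Step 3: discarding dense contexts.* The variables
$$Z_{B,j}=\mathbb E[f_{B,u}(y)\mid c_j]=A_{x,2^{-j}}f_{B,u}(U_j),\qquad 0\le j\le k,$$
form a martingale. For $C_0\ge20C_1$, Proposition 5 and (4) give
$$\mathbb EZ_{B,k}^2\le e^{4C_12^k}\,\mathbb E_u(\mathbb Ef_{B,u})^2=O(Kp^2\ln^2K).$$
Let $h_B^*=h_B\cdot\mathbf 1[\max_jZ_{B,j}\le K^4p]$. By (5), Cauchy–Schwarz and Doob's $L^2$ inequality,
$$\mathbb E(h_B-h_B^*)\le\frac{K\,\mathbb E[Z_{B,k}\max_jZ_{B,j}]}{K^4p}\le\frac{2\,\mathbb EZ_{B,k}^2}{K^3p}\le p. \tag{6}$$

*Step 4: induction over the levels.* For a prefix $\mathbf t$ of length $j$, let $H_{\mathbf t}(c_j)$ be the average of $\mathbb E[h_B^*\mid c_j]$ over the blocks $B$ that begin with $\mathbf t$. We claim that, for every prefix and context,
$$H_{\mathbf t}(c_j)\le\lambda_jp. \tag{7}$$
For $j=k$, this follows from (5) and the definition of $h_B^*$, because $K^5=\lambda_k$.

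Assume (7) at level $j\ge1$. Fix a prefix $\mathbf t$ of length $j-1$ and a context $c_{j-1}$. We work on the ground set $U_{j-1}$, with $x'=2^{j-1}x$ and $A=A_{x',1/2}$. For $s\in[L_j]$, let $F_s(y)$ be the average of $\mathbb E[h_B^*\mid c_{j-1},y]$ over the blocks that begin with $(\mathbf t,s)$. Put
$$a_s=\mathbb EF_s=\mathbb E[H_{(\mathbf t,s)}(c_j)\mid c_{j-1}]\le\lambda_jp\le1.$$
Then $H_{\mathbf t}(c_{j-1})=\sum_sa_s/L_j$.

Given $c_{j-1}$ and $U_j$, the parents $X_{j,s'}$ are independent, and $X_{j,s'}$ lies in $I$ with probability at least $AF_{s'}(U_{j-1}\setminus U_j)$. If one of them lies in $I$, then no vertex with context $c_j$ in a slot does, and so $H_{(\mathbf t,s)}(c_j)=0$. By (7),
$$a_s\le\lambda_jp\;\mathbb E\exp\Big(-\sum_{s'<s}AF_{s'}\Big). \tag{8}$$

We now show that $\sum_sa_s\le\lambda_j^{1/3}+3$. We may assume that there is a least $\tau$ with $\sum_{s\le\tau}a_s\ge\lambda_j^{1/3}$. Define
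$$F=\sum_{s\le\tau}F_s,\qquad f=K\sum_{s\le\tau}\ \operatorname*{avg}_{B\text{ begins with }(\mathbf t,s)}\mathbf 1[Z_{B,j-1}\le K^4p]\,f_{B,u}.$$
The indicators are fixed by $c_{j-1}$. By (5), $F\le f$. In particular $f$ is nonzero, so it is $d^2$-smooth. Also $\mathbb Ef\le L_jK^5p\le\lambda_k$.

Apply Proposition 6 to $F'=F+(x')^{1/4}f$. For large $C_0$,
$$\|AF'\|_{-4}\ge\tfrac12e^{-C_22^j}\lambda_j^{1/3}\ge3\lambda_j^{1/4}.$$
We have $(x')^{1/4}\le(\ln d)^{-1/8}\le\lambda_k^{-2}$. By Markov's inequality, $AF\ge AF'-1$ except with probability at most $1/\lambda_k\le1/\lambda_j$. Using $e^{-z}\le24z^{-4}$, we get
$$\mathbb Ee^{-AF}\le\frac1{\lambda_j}+\frac{24e}{81\lambda_j}\le\frac2{\lambda_j}.$$
By (8), the terms $a_s$ with $s>\tau$ sum to at most $2L_jp\le2$. The others sum to at most $\lambda_j^{1/3}+1$. This proves the bound on $\sum_sa_s$.

Since $1/L_j\le2^{j+1}p$, it follows for large $C_0$ that
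$$H_{\mathbf t}(c_{j-1})\le2^{j+1}(\lambda_j^{1/3}+3)\,p\le\lambda_j^{1/2}p=\lambda_{j-1}p.$$
This completes the induction.

By (7) with $j=0$, the average of $\mathbb Eh_B^*$ over all blocks is at most $e^{C_0}p$. With (5) and (6), we obtain $w(I)\le2(e^{C_0}+1)p+1/d=O(p)$. The gap between the two cases is $\Omega(x/p)=\Omega(d\ln\ln d/\ln^2d)$, which proves (a).

**Part (b).** Let $n$ be the number of vertices constructed above. Add $n$ disjoint cliques, each with $\lceil\sqrt{d/p}\rceil$ vertices of weight $p/n$. This increases $\alpha_w$ by $p$, increases $W$ by at least $\sqrt m$, and increases $M(V)$ by at most $2d$. The spread and the maximum degree stay bounded.

Now $\kappa\le8d/\sqrt m$, and the gap is still $\Omega(d/(m\ln d))$. Given a target bound $d'$ on $\kappa$, let $d$ be a small constant times $d'\sqrt{\ln d'/\ln\ln d'}$. Then $\kappa\le d'$, and the gap is $\Omega(d'\sqrt{\ln\ln d'}/\ln^{3/2}d')$. □

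### 5.5 Arbitrary weights

Without a bound on the spread, a neighborhood can contain an entire hard instance. This makes Theorem 1 nearly tight for $\delta_w$, $\delta$ and $\kappa$.

**Theorem 4.** *Assume UGC. There is an absolute constant $C$ such that, for every sufficiently large $d$, it is NP-hard to approximate $\alpha_w$ within $d/(C^{\log^*d}\log d)$ on graphs with $\delta\le d$ and $\delta_w\le d$.*

*Proof.* Put $\ell_0=\ln d$ and $\ell_{i+1}=4\ln\ell_i$. Let $r$ be the first index with $\ell_r\le\ell^*$, where $\ell^*$ is a large absolute constant. Then $r=O(\log^*d)$, and $\ell_i\ge2^{r-1-i}\ell^*$ for $i<r$. For $i<r$, set
$$L_i=\lfloor2^{i-r}d\rfloor,\qquad x_i=1/\lceil C_3\ell_i/\ln\ell_i\rceil.$$
Let $\epsilon=d^{-2}$. Let $\eta\le d^{-2}$ be small enough for Proposition 7 with each pair $(x,\zeta)=(x_i,e^{-2\ell_i})$.

We build graphs $G_0,\dots,G_r$ of total weight 1, starting from a single vertex. The graph $G_{i+1}$ has $L_i$ layers of equal weight and uses types with bias $x_i$. For layer $t$, draw a type $b$ and vertices $Y_s$ of the layers $s<t$, as in the proof of Theorem 3. For each outcome, add a copy of $G_i$ whose total weight is proportional to the probability of the outcome. Give all vertices of this copy the type $b$, and join them to all the $Y_s$.

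Order the vertices by layer, and inside each copy as in $G_i$. Each vertex $v$ gains at most $L_i$ earlier neighbors. Since each $Y_s$ is distributed by weight in its layer, $v$ gains later neighbors of weight at most $L_iw_v$. Hence $G_r$ has $\delta,\delta_w\le\sum_iL_i\le d$. For fixed $d$, it is computable in polynomial time.

Suppose that the value is at least $1-\eta$. Take an optimal independent set in every copy whose type is active and none of whose $Y_s$ has an active type. There are no edges between these copies. By (2), $\alpha_w(G_{i+1})\ge(x_i/2)\,\alpha_w(G_i)$. Since $x_i=\Omega(\ell_{i+1}/\ell_i)$, the product telescopes to $\alpha_w(G_r)\ge2^{-O(r)}/\ln d$.

Suppose instead that the value is at most $\eta$. We show by induction that $\alpha_w(G_i)\le e^{\ell_i}/d$, which holds for $i=0$. For an independent set of $G_{i+1}$, let $\varphi_t(b)$ be its relative weight among the vertices of type $b$ in layer $t$. Proposition 8 applies with $P=e^{\ell_i}/d$ and $\lambda=e^{\ell_i}$. Since $\lambda^{C_3x_i}\le\ell_i$, it gives
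$$\alpha_w(G_{i+1})\le\frac{10\ell_i^2}{L_i}\le\frac{20\cdot2^{r-i}\ell_i^2}{d}\le\frac{\ell_i^4}{d}=\frac{e^{\ell_{i+1}}}{d}.$$
Thus $\alpha_w(G_r)=O(1/d)$, and the gap is at least $d/(2^{O(r)}\ln d)$. □

## 6 Conclusion

Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For a large fixed bound $d$ on the weighted inductiveness, the best randomized polynomial-time ratio is $\Theta(d\log\log d/\log^2d)$ when the spread is bounded by a sufficiently large constant. For arbitrary weights, it lies between $d/(2^{O(\log^*d)}\log d)$ and $(2+o(1))d/\ln d$, and we have not closed this gap. For the weighted average degree, we improved the ratio of [9] to $(1+o(1))\overline d_w/\ln\overline d_w$ in general, and to $O(\overline d_w\sqrt{\log\log\overline d_w}/\log^{3/2}\overline d_w)$ when $\overline d_w$ is fixed. We do not claim that these two bounds are tight in terms of $\overline d_w$ alone.
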